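\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{PRalgorithm}{PR algorithm}

\newcommand{\A}{\mathscr{A}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\grad}{\nabla}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal convergence rates for predictive recursion estimation of finite mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive recursion (PR) estimates a mixing distribution in one pass through the data. For a possibly misspecified mixture on a finite set, Martin (2012) proved a nearly root-$n$ rate, provided that every component has positive limiting mass. We remove this proviso and determine the best rate that PR can achieve. Under moment conditions on the likelihood ratios, one explicit choice of weights, depending on the sample size alone, gives the exact root-$n$ rate at every point of the closed simplex, and mean squared error $O(n^{-1}\log n)$ uniformly. No deterministic weights can reduce the logarithm. A summability test decides how fast the constant in the root-$n$ rate must grow near the boundary. The dependence on the sample size is necessary: no single weight sequence has worst-case mean squared error $o(n^{-2/3})$. As an application, an unknown support inside a finite grid is recovered from a single run of PR.
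\end{abstract}

\section{Introduction}
\label{S:intro}

Predictive recursion \citep{nqz,newton02}, which for finite mixtures goes back to \citet{smithmakov}, updates an estimate of a mixing distribution by averaging it with the posterior distribution given the next observation. Apart from the initial guess, the user chooses only the weights in these averages. This paper asks how accurate PR can be when the weights are chosen as well as possible.

The starting point is the main theorem of \citet{martin2012}. Consider mixtures on a known finite set, and let $f^\star$ be the mixing distribution whose mixture is closest to the true density in Kullback--Leibler divergence. If $f^\star$ is interior to the simplex $\FF$, that theorem gives an almost sure rate for the PR estimate $f_n$ with weights $(i+1)^{-\gamma}$, and the exponent of the rate tends to $1/2$ as $\gamma\uparrow1$. The root-$n$ rate itself is left open there. Moreover, the result is not uniform in $f^\star$, and it excludes vanishing masses, which are to be expected when the finite set is a grid of candidate locations.

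We address all three points without modifying the algorithm. Theorem~\ref{thm:rate} gives nonincreasing weights $w_1,\ldots,w_n$, depending only on $n$, for which
\begin{equation}
\label{eq:intro}
\E\|f_n-f^\star\|^2\le \frac{C}{n}\min\Bigl\{\log^2\frac{2}{f^\star_{\min}},\ \log n\Bigr\}.
\end{equation}
Here $f^\star_{\min}$ is the smallest \emph{nonzero} entry of $f^\star$, the constant $C$ does not depend on $f^\star$, and the model may be misspecified. All higher moments obey the corresponding bound. Theorem~\ref{thm:lower} is a converse. It shows that, in the well-specified model,
\[
\inf_{w_1,\ldots,w_n\in(0,1)}\ \sup_{f^\star\in\FF}\ \E\|f_n-f^\star\|^2\asymp\frac{\log n}{n}.
\]
It also identifies the functions of $f^\star_{\min}$ that can replace the squared logarithm in \eqref{eq:intro}: for instance, any power of the logarithm greater than one can, and the first power cannot. These results use moment conditions that \citet{martin2012} does not need for his known-support theorem. In his interior setting, the same weights give the root-$n$ rate without them (Theorem~\ref{thm:interior}).

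Section~\ref{S:pr} reviews PR and earlier work. Sections~\ref{S:rate} and~\ref{S:lower} contain the upper and lower bounds, and Section~\ref{S:unknown} treats unknown support.

\section{Predictive recursion}
\label{S:pr}

Let $Y,Y_1,Y_2,\ldots$ be independent with density $m$ relative to a $\sigma$-finite measure on $\Y$, written $dy$, and let $\A_i=\sigma(Y_1,\ldots,Y_i)$. Let $\U=\{1,\ldots,s\}$, $s\ge2$, index known densities $p_u(y)=p(y\mid u)$. The model consists of the mixtures
\[
m_f(y)=\sum_{u\in\U}f(u)p_u(y),\qquad f\in\FF,
\]
where $\FF$ is the closed probability simplex.

\begin{PRalgorithm}
Fix $f_0\in\FF$ with positive entries and weights $w_1,\ldots,w_n\in(0,1)$. For $i=1,\ldots,n$, put
\begin{equation}
\label{eq:pr}
f_i(u)=(1-w_i)f_{i-1}(u)+w_i\frac{p_u(Y_i)f_{i-1}(u)}{m_{f_{i-1}}(Y_i)},\qquad u\in\U .
\end{equation}
The estimates are $f_n$ and $m_n=m_{f_n}$.
\end{PRalgorithm}

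Weights are deterministic throughout. We write $K(m,m')=\int m\log(m/m')\,dy$, suppose that $K^\star=\inf_fK(m,m_f)$ is finite, and denote a minimizer by $f^\star$.

Consistency of PR was established by \citet{martinghosh} and \citet{tmg}, and under misspecification by \citet{mt-rate}; see \citet{survey} for a review. The bound of \citet{mt-rate} allows a boundary limit, but gives at best about $n^{-1/3}$ for $K(m,m_n)-K^\star$. For interior $f^\star$ and $w_i=(i+1)^{-\gamma}$ with $1/2<\gamma<1$, \citet[Theorem~2]{martin2012} obtains $\|f_n-f^\star\|=o(w_n^\delta)$ almost surely for $\delta<1-1/(2\gamma)$. Recent finite-grid results, such as Theorem~3.2 of \citet{favarofortini}, likewise have exponents that approach $1/2$ without reaching it. In online learning, \eqref{eq:pr} is known as Soft-Bayes, and the regret bounds of \citet{orseau} give a uniform Kullback--Leibler rate of order $n^{-1/2}$ for the average of the iterates. General stochastic approximation theory supplies sharp fluctuation results, and the root-$n$ rate after averaging \citep{polyak,pelletier,cappe}. That theory requires a nonsingular Jacobian, which fails at the boundary of the well-specified models considered here. \citet{azizian} study a similar loss of speed at the boundary for mirror descent.

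Our weights borrow from work on stochastic gradient descent. For least squares, \citet{ge} showed that geometrically decreasing steps, tuned to the horizon, make the last iterate optimal up to a logarithm; they and \citet{jain} also proved limitations of steps that ignore the horizon. The idea of sharing out the iterations among dyadic ranges of eigenvalues appears in \citet{pan}. An unavoidable logarithm in the related problem of making a stochastic gradient small was found by \citet{foster}. What is new here is a sharp analysis of the nonlinear recursion \eqref{eq:pr} that stays valid as any number of the masses tend to zero, at arbitrary and different speeds.

\section{Asymptotics for PR with known support}
\label{S:rate}

\subsection{Setup}

Put $\bar p=\max_up_u$ and $\Lambda=\max_{u,v}p_u/p_v$. We make two assumptions.

\begin{assumption}
\label{as:moments}
The $p_u$ are positive on $\Y$, and $\E\Lambda(Y)^q\le A_q<\infty$ for $q=1,2,\ldots$.
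\end{assumption}

\begin{assumption}
\label{as:ident}
There is $\lambda>0$ such that $\E\{\sum_ua(u)p_u(Y)/\bar p(Y)\}^2\ge\lambda\|a\|^2$ for all $a\in\RR^s$.
\end{assumption}

If $m>0$, Assumption~\ref{as:ident} is equivalent to identifiability. For normal location kernels, and for Poisson kernels with positive means, $\log\Lambda(y)$ grows at most linearly in $|y|$. Assumption~\ref{as:moments} then holds whenever the moment generating function of $m$ is everywhere finite.

Positive constants $c,C,C_0,\ldots$ may depend on $s$, $\lambda$, $\{A_q\}$, $f_0$, and the order of the moment being bounded. Unless stated otherwise, they depend on nothing else, and in particular not on $n$ or $f^\star$. For a random variable or vector $X$, write $\|X\|_r=(\E\|X\|^r)^{1/r}$. Define
\[
t(y,f)(u)=\frac{p_u(y)}{m_f(y)},\qquad \psi(f)=\E\,t(Y,f)-\mathbf 1,\qquad H(f)=\E\{t(Y,f)t(Y,f)^\top\}.
\]
The entries of $t$ lie in $[1/\Lambda,\Lambda]$. On $\FF$, the function $K(m,m_f)$ has gradient $-\psi(f)-\mathbf 1$, Hessian $H(f)$ with eigenvalues in $[\lambda,C]$, and third derivatives bounded by $C$. So $f^\star$ is unique. Since $\langle f,\psi(f)\rangle=0$, the optimality conditions are
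\begin{equation}
\label{eq:kkt}
\psi(f^\star)(u)\le0\quad\text{for all $u$, with equality if $f^\star(u)>0$.}
\end{equation}
With $\Delta=f-f^\star$, $H=H(f^\star)$, and $\bar H$ the average of $H(\cdot)$ on the segment from $f^\star$ to $f$,
\begin{equation}
\label{eq:expand}
\psi(f)-\psi(f^\star)=-\bar H\Delta=-H\Delta+O(\|\Delta\|^2).
\end{equation}
In this section we write $\eps_u=f^\star(u)$ and label the components so that $\eps_1\ge\cdots\ge\eps_s\ge0$.

\subsection{Choice of weights}

At an interior $f^\star$, the mean PR update has Jacobian $-\mathrm{diag}(f^\star)H$, whose eigenvalues are comparable to $-\eps_1,\ldots,-\eps_s$. Hence the eigenvalue bound of $-1/2$, which \citet{martin2012} identified as the condition for using $w_i=(i+1)^{-1}$, fails when a mass is small. The eigenvalues also suggest that a mass of size $\eps$ is learned mostly from those $Y_i$ for which the remaining weight
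\[
T_i=\sum_{l=i+1}^nw_l
\]
is of order $1/\eps$. We therefore reserve a share of the sample for each dyadic range of $T_i$.

Fix a positive function $h$ on $\{0,1,\ldots\}$ such that
\begin{equation}
\label{eq:h}
h(k)\le h(k+1)\le2h(k),\qquad \sum_{k\ge0}1/h(k)\le1.
\end{equation}
An example is $h(k)=(k+3)^2$. Note that \eqref{eq:h} implies $h(k)\ge k+1$. For $n\ge50$, let $h_k=\min\{h(k),\log n\}$, and let $\bar k$ be the largest $k$ with $2^kh_k\le\sqrt n$.

\begin{defn}
\label{def:weights}
The \emph{block weights} for sample size $n$ consist, in this order, of
\begin{enumerate}
\item[(i)] $n_1$ weights equal to $(n^{-1}\log n)^{1/2}$;
\item[(ii)] $\lfloor n/3\rfloor$ weights equal to $n^{-1/2}$;
\item[(iii)] for $k=\bar k,\bar k-1,\ldots,0$, a block of $\lceil n/(8h_k)\rceil$ weights equal to $2^kh_k/n$.
\end{enumerate}
The integer $n_1$ is chosen so that there are $n$ weights in all.
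\end{defn}

Since $\bar k+1\le\log n$, we have $\sum_{k\le\bar k}1/h_k\le2$. Stage (iii) thus has at most $n/4+\log n\le n/3$ steps, and $n_1\ge n/3$. The weights are nonincreasing and at most $1/2$.

\begin{lem}
\label{lem:weights}
The block weights have the following properties.
\begin{enumerate}
\item[(a)] If $k\ge0$, $2^{-k}\le\eps\le1$ and $i>n_1$, then $\eps w_i\le64(h_k/n)(1+\eps T_i)^2$.
\item[(b)] Let $c,\eps\in(0,1]$ and $\beta,r\ge0$. If $0\le y_i\le(1-c\eps w_i)y_{i-1}+\beta\eps w_i(1+\eps T_i)^r$ for $i>i_0$, and $y_{i_0}\ge0$, then
\[
y_i\le y_{i_0}e^{-c\eps(T_{i_0}-T_i)}+C\beta(1+\eps T_i)^r,\qquad i\ge i_0,
\]
where $C$ depends only on $c$ and $r$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $i$ lie in block $l$, counting stage (ii) as block $\bar k+1$. Then $w_i\le2^lh_l/n$ and $T_i\ge(2^l-1)/8$, so $\eps2^l\le8(1+\eps T_i)$. Also $h_l\le h_k\max\{1,2^{l-k}\}\le h_k\max\{1,\eps2^l\}$. Combining these gives (a).

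(b) Iterate the recursion and use $1+\eps T_l\le(1+\eps T_i)\{1+\eps(T_l-T_i)\}$ for $l\le i$. It remains to bound
$\sum_{l\le i}\eps w_le^{-c\eps(T_l-T_i)}\{1+\eps(T_l-T_i)\}^r$.
As $\eps w_l\le1$, this is at most $e^c\int_0^\infty e^{-cx}(1+x)^r\,dx$.
\end{proof}

\subsection{Lyapunov functions}

We work with $\theta=\log f\in\Theta=(-\infty,0]^s$. Coordinatewise, \eqref{eq:pr} reads
\begin{equation}
\label{eq:logpr}
\theta_i=\theta_{i-1}+\log[1+w_i\{t(Y_i,f_{i-1})-1\}].
\end{equation}
For a function $\ell$ on $\Theta$ and $f=e^\theta\in\FF$, write $\dot\ell=\langle\grad\ell(\theta),\psi(f)\rangle$. Call $\ell:\Theta\to[0,\infty)$ \emph{tame} if it is $C$-Lipschitz and, on $\{\ell>0\}$, has a gradient with local Lipschitz constant at most $C(1+1/\ell)$. Lemma~\ref{lem:step} in Appendix~\ref{S:step} turns a bound on $\dot\ell$, for tame $\ell$, into a moment inequality for one step of PR.

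By \eqref{eq:expand}, measuring $\theta$ in the metric $H^{-1}$ removes the linear interaction between components. This is an instance of the primal--dual symmetry of mirror descent; compare \citet{maddison}. The quadratic remainder will be absorbed by a relative entropy, the usual Lyapunov function for PR \citep{martinghosh,tmg}. For $j$ with $\eps_j>0$, put
\[
x(u)=\theta(u)-\log\eps_u\quad(u\le j),\qquad \Psi_j(\theta)=\sum_{u\le j}\{e^{\theta(u)}-\eps_u-\eps_ux(u)\}.
\]
On $\Theta$, the first two derivatives of $\Psi_j$ are bounded, and $0\le\Psi_j\le C\|x\|$. Let $\Delta_{\le j}$ and $\Delta_{>j}$ denote the two parts of $\Delta$. We shall use the inequality
\begin{equation}
\label{eq:elem}
a(e^a-1)\ge\tfrac12|a|\min\{|a|,1\},\qquad a\in\RR.
\end{equation}

The first Lyapunov function controls the $j$ largest masses in terms of the error in the others.

\begin{lem}
\label{lem:fine}
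If $\eps_j>0$, there is a tame function $\ell_j$ with $\|x\|\le\ell_j\le C\|x\|$ such that, on $\{\ell_j>0\}$,
\[
\dot\ell_j\le-c\,\eps_j\min\{\ell_j,1\}+C\|\Delta_{>j}\|.
\]
\end{lem}

\begin{proof}
Let $H_j$ be the leading $j\times j$ block of $H$, and $d=(x^\top H_j^{-1}x)^{1/2}$. By \eqref{eq:kkt} and \eqref{eq:expand}, the first $j$ coordinates of $\psi(f)$ equal $-H_j\Delta_{\le j}+O(\|\Delta_{>j}\|+\|\Delta_{\le j}\|^2)$. Hence
\[
\dot d\le-\langle x,\Delta_{\le j}\rangle/d+C\|\Delta_{>j}\|+C\|\Delta_{\le j}\|^2 .
\]
Since $\Delta(u)=\eps_u(e^{x(u)}-1)$ and $\eps_u\ge\eps_j$ for $u\le j$, \eqref{eq:elem} gives $\langle x,\Delta_{\le j}\rangle\ge c\,\eps_jd\min\{d,1\}$. The gradient of $\Psi_j$ is $(\Delta_{\le j},0)$, so the first equality in \eqref{eq:expand} gives $\dot\Psi_j\le-\lambda\|\Delta_{\le j}\|^2+C\|\Delta_{>j}\|$. Take $\ell_j=C_0(d+C_1\Psi_j)$, with $C_1$ large enough to cancel the term in $\|\Delta_{\le j}\|^2$ and $C_0$ large enough that $C_0d\ge\|x\|$. This function is tame because $\ell_j\asymp d$ and $\|\grad^2d\|\le C/d$.
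\end{proof}

The second function locates all the masses up to constant factors. It constrains the very small ones only from above, so that their logarithms are free to drift to $-\infty$.

\begin{lem}
\label{lem:coarse}
For $j$ with $\eps_j>0$ and $0<\delta\le\eps_j$, there are tame functions $\ell_{j,\delta}>0$ such that:
\begin{enumerate}
\item[(a)] $\ell_{j,\delta}\ge\|x\|$, and $\ell_{j,\delta}\ge\theta(u)-\log\delta$ for $u>j$;
\item[(b)] $\ell_{j,\delta}(\theta_0)\le C\log(2/\delta)$, and $|\ell_{j,\delta}-\ell_{j,\delta'}|\le C|\log(\delta/\delta')|$;
\item[(c)] if $M\ge1$, $\eps_j\ge M\delta$, and $\eps_u\le\delta$ for all $u>j$, then
\[
\dot\ell_{j,\delta}\le C\delta-c\,\delta\min\{\ell_{j,\delta},M\}.
\]
\end{enumerate}
The constants do not depend on $\delta$ or $M$.
\end{lem}

\begin{proof}
Let $\vartheta$ be the projection of $\theta$, in the metric $H^{-1}$, onto the convex set
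\[
\{\vartheta\in\RR^s:\ \vartheta(u)=\log\eps_u\text{ for }u\le j,\ \ \vartheta(u)\le\log\delta\text{ for }u>j\}.
\]
Put $z=\theta-\vartheta$, $\nu=H^{-1}z$ and $d^2=\langle\nu,z\rangle$. Then $d^2$ has the Lipschitz gradient $2\nu$. For $u>j$, optimality of $\vartheta$ gives $\nu(u)\ge0$, with $\nu(u)=0$ unless $\vartheta(u)=\log\delta$. Define
\[
D=(1+d^2)^{1/2},\qquad G=\Psi_j+\sum_{u>j}e^{\theta(u)},\qquad \ell_{j,\delta}=C_0(D+C_1G).
\]
The gradient of $\ell_{j,\delta}$ is bounded and Lipschitz on $\Theta$. For $C_0$ large, $\|z\|\le\ell_{j,\delta}\le C(1+d)$, which gives (a) and the first part of (b). Changing $\delta$ translates the convex set, which gives the second part.

For (c), note that $\langle\nu,\psi(f^\star)\rangle\le0$ and $\langle\Delta,\psi(f^\star)\rangle\le0$ by \eqref{eq:kkt}, and that $\grad G=\Delta+O(\delta)$. Thus \eqref{eq:expand} gives
\[
\dot D\le-\langle z,\Delta\rangle/D+C\|\Delta\|^2,\qquad \dot G\le-\lambda\|\Delta\|^2+C\delta .
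\]
Choose $C_1$ to cancel the quadratic term. Since $|e^{\vartheta(u)}-\eps_u|\le\delta$ for all $u$,
\[
\langle z,\Delta\rangle\ge\sum_ue^{\vartheta(u)}z(u)(e^{z(u)}-1)-C\delta d,
\]
and every term in the sum is nonnegative. If $d>0$, some $u$ has $\nu(u)z(u)\ge d^2/s$, and hence $|z(u)|\ge cd$. If $u\le j$, its term is at least $cM\delta d\min\{d,1\}$ by \eqref{eq:elem}. If $u>j$, then $\nu(u)>0$, so $z(u)>0$ and $e^{\vartheta(u)}=\delta$, and its term is at least $c\delta d^2$. In both cases the sum is at least $c\delta d\min\{d,M\}$. Considering $d\le1$ and $d>1$ separately, we obtain $\dot\ell_{j,\delta}\le C\delta-c\delta\min\{d,M\}$. This proves (c), because $d\ge c\,\ell_{j,\delta}-1$.
\end{proof}

\begin{lem}
\label{lem:local}
For every $q\ge2$ there are constants $M\ge2$ and $C$ with the following property. Suppose that $\delta_0\ge\cdots\ge\delta_n>0$ satisfy
\[
\eps_j\ge M\delta_0,\qquad \eps_u\le\delta_n\ \ (u>j),\qquad \delta_i^{-1}-\delta_{i-1}^{-1}\le w_i\le\delta_i\ \ (1\le i\le n).
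\]
Then $Z_i=\exp\{\ell_{j,\delta_i}(\theta_i)\}-1$ satisfies $\E Z_i^q\le C+Z_0^q\exp(-\sum_{l\le i}w_l\delta_l)$.
\end{lem}

\begin{proof}
In this proof only $C_M$ depends on $M$. Let $a_i=w_i\delta_i$, $\ell=\ell_{j,\delta_i}(\theta_{i-1})$ and $Z=e^\ell-1$. Lemma~\ref{lem:step}, Lemma~\ref{lem:coarse}(c) and $w_i^2\le a_i$ give
\begin{align*}
\E(Z_i^q\mid\A_{i-1})&\le Z^q+Ca_i(1+Z^q)-c\,a_i\min\{\ell,M\}Z^q\\
&\le\{1-(cM-C)a_i\}Z^q+C_Ma_i,
\end{align*}
where the second line uses $Z\le e^M$ when $\ell<M$. We may take $c\le1$, and then the factor in braces is nonnegative, since $Ma_i\le1$. Next, $\log(\delta_{i-1}/\delta_i)\le w_i\delta_{i-1}\le2a_i$, so Lemma~\ref{lem:coarse}(b) gives $Z^q\le(1+Ca_i)Z_{i-1}^q+Ca_i$. For $M$ large, it follows that $\E Z_i^q\le(1-a_i)\E Z_{i-1}^q+C_Ma_i$. Iterating proves the claim.
\end{proof}

\subsection{Rate of convergence}

We can now prove the main result. The proof first places each mass on its proper scale, and then sharpens the bounds one component at a time, from the smallest mass to the largest.

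\begin{thm}
\label{thm:rate}
Let Assumptions~\ref{as:moments} and~\ref{as:ident} hold, with $f^\star$ anywhere in $\FF$. Put $k^\star=\lceil\log_2(1/f^\star_{\min})\rceil$, where $f^\star_{\min}$ is the smallest nonzero entry of $f^\star$. For every $r\ge2$ and $n\ge50$, PR with the block weights satisfies
\[
\bigl(\E\|f_n-f^\star\|^r\bigr)^{1/r}\le C\Bigl[\frac{\min\{h(k^\star),\log n\}}{n}\Bigr]^{1/2},
\]
where $C$ depends only on $r$, $s$, $\lambda$, $\{A_q\}$ and $f_0$.
\end{thm}

\begin{proof}
Put $\sigma^2=h_{k^\star}/n\ge1/n$ and $\Delta_i=f_i-f^\star$. Since $\Delta_n$ is bounded, we may assume that $n$ exceeds any given constant. By Lemmas~\ref{lem:fine} and~\ref{lem:coarse}(a), there is $C_2\ge1$ such that $\ell_j\le C_2\ell_{b,\delta}$ whenever $j\le b$. Let $q=C_22^sr$ and take $M$ from Lemma~\ref{lem:local}. Divide stage (ii) into $s+1$ nearly equal parts, with endpoints
\[
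n_1<i_{s+1}<i_s<\cdots<i_1=n_1+\lfloor n/3\rfloor .
\]
Each part has total weight at least $c\sqrt n$.

\emph{Step 1: the scale of each mass.} Let $a=L(n^{-1}\log n)^{1/2}$, where the constant $L\ge1$ is chosen below. At least one of the intervals $(M^la,M^{l+1}a)$, $l=0,\ldots,s$, contains no $\eps_u$. Let $\delta_0$ be its left endpoint, and let $b$ be the number of $u$ with $\eps_u>\delta_0$. For $n$ large, $b\ge1$ because $\eps_1\ge1/s$, and then $\eps_b\ge M\delta_0$. There are two cases.

If $\eps_u>0$ for some $u>b$, take $\delta_i=\delta_0$ for all $i$. Here $f^\star_{\min}\le\delta_0$, so $h(k^\star)\ge k^\star\ge c\log n$, and therefore $\delta_0\le C\sigma$.

If $\eps_u=0$ for all $u>b$, take $\delta_i=\delta_0$ for $i\le n_1$, and
\[
\delta_i=\max\{n^{-1/2},\ (\delta_0^{-1}+T_{n_1}-T_i)^{-1}\},\qquad i>n_1.
\]
Here $\delta_i\le Cn^{-1/2}\le C\sigma$ for $i\ge i_{s+1}$.

In both cases Lemma~\ref{lem:local} applies with $j=b$. By Lemma~\ref{lem:coarse}(b), $Z_0\le n^{C_3}$ with $C_3$ independent of $L$, while $\sum_{l\le n_1}w_l\delta_l\ge(L/3)\log n$. Choosing $L\ge3qC_3$ gives $\E\exp\{q\ell_{b,\delta_i}(\theta_i)\}\le C$ for $i\ge n_1$. By the choice of $q$ and Lemma~\ref{lem:coarse}(a), for all $i\ge i_{s+1}$,
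\begin{equation}
\label{eq:located}
\|e^{\ell_j(\theta_i)}\|_{2^sr}\le C\quad(j\le b),\qquad \|\Delta_i(u)\|_{2^sr}\le C\sigma\quad(u>b).
\end{equation}

\emph{Step 2: induction over the components.} We show, by downward induction on $j$, that
\begin{equation}
\label{eq:claim}
\|\Delta_i(j)\|_{2^{j-1}r}\le C\sigma(1+\eps_jT_i),\qquad i_j\le i\le n.
\end{equation}
For $j>b$ this follows from \eqref{eq:located}. Fix $j\le b$, and suppose that \eqref{eq:claim} holds for all larger indices. Write
\[
\eps=\eps_j,\qquad\rho=2^{j-1}r,\qquad V_i=e^{\ell_j(\theta_i)}-1,\qquad B_i=\|(\Delta_i)_{>j}\|,
\]
and abbreviate $V=V_{i-1}$, $B=B_{i-1}$, $w=w_i$. Since $\min\{\ell,1\}\ge1-e^{-\ell}$, Lemmas~\ref{lem:fine} and~\ref{lem:step} give
\[
\E(V_i^\rho\mid\A_{i-1})\le(1-c\eps w)V^\rho+CwV^{\rho-1}(1+V)B+Cw^2V^{\rho-2}(1+V)^2+Cw^\rho(1+V)^\rho .
\]
For any $\eta>0$, Young's inequality yields
\begin{align*}
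V^{\rho-1}(1+V)B&\le\eta\eps V^\rho+C_\eta\eps(1+V)^\rho(B/\eps)^\rho,\\
wV^{\rho-2}(1+V)^2&\le\eta\eps V^\rho+C_\eta\eps(1+V)^\rho(w/\eps)^{\rho/2}.
\end{align*}
Also $w^\rho\le\eps w(w/\eps)^{\rho/2}$. Take $\eta$ small and put $y_i=\E(\eps V_i)^\rho$. By the Cauchy--Schwarz inequality and \eqref{eq:located}, for $i>i_{j+1}$,
\[
y_i\le(1-c\eps w_i)y_{i-1}+C\eps w_i\bigl\{\|B_{i-1}\|_{2\rho}^\rho+(\eps w_i)^{\rho/2}\bigr\}.
\]
Both terms in braces are at most $C\sigma^\rho(1+\eps T_i)^\rho$. For the first, use the induction hypothesis, $\eps_u\le\eps$ for $u>j$, and $T_{i-1}\le T_i+1$. For the second, use Lemma~\ref{lem:weights}(a) with $k=k^\star$. Furthermore, $y_{i_{j+1}}\le C\eps^\rho$ by \eqref{eq:located}. Lemma~\ref{lem:weights}(b) now shows that, for $i\ge i_j$,
\[
y_i\le C\eps^\rho e^{-c\eps\sqrt n}+C\sigma^\rho(1+\eps T_i)^\rho .
\]
The first term is at most $Cn^{-\rho/2}\le C\sigma^\rho$. Finally, $|\Delta_i(j)|\le\eps V_i$ because $|x(j)|\le\ell_j$. This proves \eqref{eq:claim}, and the theorem is the case $i=n$, where $T_n=0$.
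\end{proof}

Taking $h(k)=(k+3)^2$ gives \eqref{eq:intro}. The theorem also yields rates for the mixture density, and almost sure rates. In statements about $n\to\infty$, $f_n$ denotes the output of the run with the block weights for sample size $n$.

\begin{cor}
\label{cor:mixture}
Under Assumptions~\ref{as:moments} and~\ref{as:ident}, $\E\int|m_n-m_{f^\star}|\,dy\le C(h_{k^\star}/n)^{1/2}$. If the model is well specified, or $f^\star$ is interior, then $\E K(m,m_n)-K^\star\le Ch_{k^\star}/n$. In all cases, $\|f_n-f^\star\|=o(n^{-1/2+\alpha})$ almost surely for every $\alpha>0$.
\end{cor}

\begin{proof}
The $L_1$ distance is at most $\sqrt s\,\|f_n-f^\star\|$. In the two stated cases $\psi(f^\star)=0$, so $K(m,m_f)-K^\star\le C\|f-f^\star\|^2$. The last claim follows from Markov's inequality with $r>1/\alpha$ and the Borel--Cantelli lemma.
\end{proof}

If the sample size is not known in advance, the usual doubling device applies. Split the data stream into segments of length $2^j$, run PR afresh on each, and report the output of the last completed segment. That segment has length of order $n$, so Theorem~\ref{thm:rate} holds at all large times $n$. Applying the Borel--Cantelli lemma along the segments shows that the error is $o\{n^{-1/2}(\log n)^\alpha\}$ almost surely, for every $\alpha>0$.

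For a fixed interior $f^\star$, the setting of \citet{martin2012}, no moment condition is needed. The proof is in Appendix~\ref{S:interior}.

\begin{thm}
\label{thm:interior}
In place of Assumptions~\ref{as:moments} and~\ref{as:ident}, suppose only that the minimizer $f^\star$ is unique and interior to $\FF$. Then PR with the block weights satisfies $\E\|f_n-f^\star\|^r=O(n^{-r/2})$ for every $r>0$.
\end{thm}

\section{Optimality of the rate}
\label{S:lower}

In this section the model is well specified. We suppose that the kernel is \emph{regular}: the $p_u$ are positive and linearly independent, and $\int\Lambda^qp_u\,dy<\infty$ for all $q$ and $u$. The normal and Poisson kernels of Section~\ref{S:rate}, with distinct parameters, are regular. Because $\min_up_u\le m_f\le\sum_up_u$, Assumptions~\ref{as:moments} and~\ref{as:ident} hold with the same constants for every $m=m_{f^\star}$, $f^\star\in\FF$.

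The weights $w=(w_1,\ldots,w_n)\in(0,1)^n$ are now arbitrary; they need not be small or monotone. Let
\[
R_n(w,f^\star)=\E\|f_n-f^\star\|^2\quad\text{when }m=m_{f^\star}.
\]
The lower bound comes from the interior points
\[
f^{(k)}=\bigl(1-(s-1)2^{-k},\,2^{-k},\ldots,2^{-k}\bigr).
\]
The next lemma says that the risk at $f^{(k)}$ is limited by the number of observations with $T_i$ of order $2^k$.

\begin{lem}
\label{lem:window}
There are positive constants $\eta$, $c$ and $k_0$, depending only on the kernel and $f_0$, with the following property. Put $I_k=\{1\le i\le n:\eta2^{k-1}<T_i\le\eta2^k\}$. For all $n$, $w$ and $k\ge k_0$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $R_n(w,f^{(k)})\ge c\,4^{-k}$;
\item[(ii)] $T_0>\eta2^k$, $I_k$ is nonempty, and $R_n(w,f^{(k)})\ge c/|I_k|$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\eps=2^{-k}\le1/(2s)$, $f^\star=f^{(k)}$, $\Delta_i=f_i-f^\star$ and $R=R_n(w,f^\star)$. In this proof, $x_i$ is the vector of centered log-odds
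\[
x_i(u)=\log\frac{f_i(u)}{f_i(1)}-\log\frac{f^\star(u)}{f^\star(1)},\qquad u=2,\ldots,s.
\]
We have
\begin{equation}
\label{eq:odds}
\|\Delta_i\|\le C\eps\|x_i\|\ \text{ if }\|x_i\|\le1,\qquad\text{and}\qquad\|\Delta_i\|\ge c\,\eps\min\{\|x_i\|,1\}.
\end{equation}
The first bound follows from $f_i(u)=\eps e^{x_i(u)}/\{1+\eps\sum_{v\ge2}(e^{x_i(v)}-1)\}$. The second holds because $\|x_i\|\le C\|\Delta_i\|/\eps$ when $\|\Delta_i\|\le\eps/2$.

If $w_i\le1/2$, then \eqref{eq:logpr} gives
\begin{equation}
\label{eq:decomp}
x_i-x_{i-1}=w_i\mu_i+w_i\xi_i+\zeta_i,\qquad\|\zeta_i\|\le Cw_i^2\Lambda(Y_i)^2 .
\end{equation}
Here $\mu_i(u)$ is the conditional mean, given $\A_{i-1}$, of $t(Y_i,f_{i-1})(u)-t(Y_i,f_{i-1})(1)$, and $\xi_i(u)$ is the centered part. Since $\psi(f^\star)=0$, we have $\|\mu_i\|\le C\|\Delta_{i-1}\|$. The conditional fourth moments of $\xi_i$ are bounded. With $e_1,e_2$ the first two unit vectors,
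\[
\xi_i(2)=\langle e_2-e_1-\mu_i(2)f_{i-1},\ t(Y_i,f_{i-1})\rangle .
\]
Whatever the sign of $\mu_i(2)$, the first vector has an entry of modulus at least one. Hence $\E\{\xi_i(2)^2\mid\A_{i-1}\}\ge\lambda$.

\emph{Step 1: recent noise persists.} Put $v_a=\sum_{i>a}w_i^2$. Call $a\in\{0,\ldots,n\}$ \emph{admissible} if $\eps T_a\le\eta$ and $v_a\le\eta$, where $\eta\le1/4$ is chosen below. We claim that, for admissible $a$,
\begin{equation}
\label{eq:persist}
R\ge c\,\eps^2\,\E\min\{x_a(2)^2+v_a,\ 1\}.
\end{equation}
Condition on $\A_a$. Let $N_i=\sum_{a<l\le i}w_l\xi_l$, $X=x_a(2)+N_n(2)$ and $\tau^2=x_a(2)^2+v_a$. Then $\E X^2\ge c\tau^2$, and Burkholder's inequality gives $\E X^4\le C\tau^4$. By the Paley--Zygmund inequality, $\prob(|X|\ge c_0\tau)\ge2c_0$ for some $c_0>0$. By the inequalities of Doob and Markov, there is a constant $C_4$ such that, with probability at least $c_0$,
\begin{equation}
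\label{eq:event}
|X|\ge c_0\tau,\qquad\max_i\|N_i\|\le C_4\sqrt{v_a},\qquad\sum_{i>a}\|\zeta_i\|\le C_4v_a .
\end{equation}
None of these constants depends on $\eta$.

Suppose that \eqref{eq:event} holds and $\|x_n\|\le1/4$. Let $a\le i<n$, and suppose that $\|x_l\|\le1$ for all $l>i$. Sum \eqref{eq:decomp} from $i+1$ to $n$, bounding $\|\mu_{i+1}\|$ by $C$ and the later $\|\mu_l\|$ by $C\eps$. This gives
\[
\|x_i\|\le1/4+Cw_{i+1}+C\eps T_a+3C_4\sqrt{v_a}\le1/4+C\sqrt\eta .
\]
For small $\eta$, backward induction therefore shows that $x^*=\max_{a\le i\le n}\|x_i\|\le1$. Summing again and using \eqref{eq:odds}, we get $x^*\le\|x_n\|+C\eta x^*+3C_4\sqrt{v_a}$. Thus $x^*\le2\|x_n\|+6C_4\sqrt{v_a}$ for small $\eta$, and
\[
c_0\tau\le|X|\le\|x_n\|+C\eta x^*+C_4v_a\le2\|x_n\|+C\sqrt\eta\,\tau .
\]
Fix $\eta$ so small that this forces $\|x_n\|\ge c_0\tau/4$. We have shown that $\|x_n\|\ge\min\{1,c_0\tau\}/4$ on the event \eqref{eq:event}. Together with \eqref{eq:odds}, this proves \eqref{eq:persist}.

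\emph{Step 2: one step of any size.} Since $p_1$ and $p_2$ are distinct densities and $m\ge\min_up_u$, there are constants such that each of the events
\[
\{p_2(Y)\ge(1+c)p_1(Y),\ \Lambda(Y)\le C\},\qquad\{p_1(Y)\ge(1+c)p_2(Y),\ \Lambda(Y)\le C\}
\]
has probability at least $c$. For $a\ge1$ and $t=t(Y_a,f_{a-1})$,
\[
x_a(2)-x_{a-1}(2)=\log\frac{1-w_a+w_at(2)}{1-w_a+w_at(1)}.
\]
This is at least $cw_a$ when $Y_a$ falls in the first event, and at most $-cw_a$ when it falls in the second. Choosing the event according to the sign of $x_{a-1}(2)$ gives $\prob\{|x_a(2)|\ge cw_a\}\ge c$. So, by \eqref{eq:persist}, every admissible $a\ge1$ satisfies
\begin{equation}
\label{eq:persist2}
R\ge c\,\eps^2\min\{v_{a-1},1\}.
\end{equation}

\emph{Step 3: conclusion.} Choose $k_0$ so that $k\ge k_0$ implies $\eps\le1/(2s)$, $x_0(2)\ge1$ and $\eta2^k\ge4$. The index $n$ is admissible; let $a$ be the smallest admissible index. If $a=0$, then \eqref{eq:persist} gives (i). If $a\ge1$ and $v_{a-1}>\eta$, then \eqref{eq:persist2} gives (i). Otherwise $T_{a-1}>\eta2^k\ge T_a$. As all weights are below one, $I_k$ is then an interval of integers starting at $a$, and $\sum_{i\in I_k}w_i\ge\eta2^{k-1}-1\ge\eta/(4\eps)$. The Cauchy--Schwarz inequality gives $v_{a-1}\ge\eta^2/(16\eps^2|I_k|)$, and \eqref{eq:persist2} gives (ii).
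\end{proof}

The sets $I_k$ are disjoint, so the different scales compete for the same $n$ observations. This leads to the converse of Theorem~\ref{thm:rate}.

\begin{thm}
\label{thm:lower}
Let the kernel be regular and $f_0$ fixed.
\begin{enumerate}
\item[(a)] For all $n$ and all $w\in(0,1)^n$,
\[
\sum_{k_0\le k\le\log_4n}\frac1{nR_n(w,f^{(k)})}\le C .
\]
\item[(b)] For all large $n$,
\[
c\,\frac{\log n}n\le\inf_{w\in(0,1)^n}\ \sup_{f^\star\in\FF}R_n(w,f^\star)\le C\,\frac{\log n}n .
\]
\item[(c)] Let $g$ be positive and nondecreasing on $\{0,1,\ldots\}$. There exist weights $w^{(n)}\in(0,1)^n$ and a constant $C_g$ such that
\[
\limsup_{n\to\infty}nR_n(w^{(n)},f^\star)\le C_g\,g\bigl(\lceil\log_2(1/f^\star_{\min})\rceil\bigr)\quad\text{for every }f^\star\in\FF
\]
if and only if $\sum_k1/g(k)<\infty$.
\item[(d)] If the weights are the first $n$ terms of one infinite sequence, then
\[
\limsup_{n\to\infty}\ n^{2/3}\sup_{f^\star\in\FF}R_n(w,f^\star)>0 .
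\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Lemma~\ref{lem:window}, $1/R_n(w,f^{(k)})\le C(4^k+|I_k|)$. Sum over $k$ and use $\sum_k|I_k|\le n$.

(b) The sum in (a) has at least $c\log n$ terms, which gives the lower bound. The upper bound is Theorem~\ref{thm:rate}.

(c) For necessity, keep finitely many terms in (a) and let $n\to\infty$. This bounds every partial sum of $\sum_{k\ge k_0}1/g(k)$ by $CC_g$. For sufficiency, put $\tilde g(k)=\min_{l\le k}2^{k-l}g(l)\le g(k)$. Then $\tilde g(k)\le\tilde g(k+1)\le2\tilde g(k)$ and $\sum_k1/\tilde g(k)\le2\sum_k1/g(k)$. So a constant multiple of $\tilde g$ satisfies \eqref{eq:h}, and Theorem~\ref{thm:rate} applies.

(d) Let $W_n=\sum_{i\le n}w_i$ and $\bar R_n=\sup_{f^\star}R_n(w,f^\star)$, which is positive by Lemma~\ref{lem:window}. Suppose that $\bar R_n=o(n^{-2/3})$. Apply that lemma with the largest $k$ such that $c4^{-k}>\bar R_n$. Alternative (i) is excluded, so $W_n>\eta2^k$, and hence $W_n/n^{1/3}\to\infty$. Now apply it with $k=k_0$. For large $n$, (i) is again excluded, so $|I_{k_0}|\ge c/\bar R_n>n^{2/3}+1$. It follows that $W_n-W_{n-\lceil n^{2/3}\rceil}\le\eta2^{k_0}$ for all large $n$. Replacing $n$ by $n-\lceil n^{2/3}\rceil$ reduces $n^{1/3}$ by at least $1/3$, so iteration gives $W_n=O(n^{1/3})$, a contradiction.
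\end{proof}

The logarithm in (b) is a cost of using PR, not a feature of the estimation problem. By linear independence there are bounded functions $\phi_u$ with $\int\phi_up_v\,dy=1\{u=v\}$, and their sample means estimate $f^\star$ with risk $O(1/n)$ uniformly.

The lower bound also bears on the advice in \citet{martin2012} to take $w_i=(i+1)^{-\gamma}$ with $\gamma$ close to one. Applying Lemma~\ref{lem:window} with the least $k\ge k_0$ such that $\eta2^k\ge T_0$ shows that, for $\gamma<1$, the worst-case risk of these weights is at least of order $n^{-2(1-\gamma)}$. Thus their nearly root-$n$ rate at each fixed interior point comes with a very slow uniform rate.

\section{PR with unknown support}
\label{S:unknown}

Suppose now that $\U$ is a grid of candidate points and that the support $U^\star=\{u:f^\star(u)>0\}$ is unknown. \citet[Section~4]{martin2012} estimates $U^\star$ by optimizing a PR-based criterion over the subsets of $\U$. Since Theorem~\ref{thm:rate} allows zero masses, no such search is needed for a root-$n$ rate: one run on the whole grid suffices. The same run identifies the support.

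\begin{cor}
\label{cor:support}
Let Assumptions~\ref{as:moments} and~\ref{as:ident} hold, and run PR on $\U$ with the block weights. Then $\E\sum_u|f_n(u)-f^\star(u)|=O(n^{-1/2})$. Moreover, almost surely, the set $\hat U_n=\{u:f_n(u)>n^{-1/4}\}$ equals $U^\star$ for all large $n$.
\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{thm:rate}. By Corollary~\ref{cor:mixture}, almost surely $\|f_n-f^\star\|<n^{-1/4}<f^\star_{\min}/2$ for all large $n$, which gives the second.
\end{proof}

The corollary does not require the model to be correct. The grid is fixed, however. Our constants depend on $s$ and $\lambda$ and can be large for fine grids, and we make no claim about grids that grow with $n$.

\appendix

\section{A moment inequality for one step of PR}
\label{S:step}

\begin{lem}
\label{lem:step}
Let Assumption~\ref{as:moments} hold, let $\ell$ be tame, and let $r\ge2$ and $w=w_i\le1/2$. Put $Z=e^{\ell(\theta_{i-1})}-1$ and $Z_+=e^{\ell(\theta_i)}-1$. Then
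\[
\E(Z_+^r\mid\A_{i-1})\le Z^r+rwZ^{r-1}(1+Z)\dot\ell(\theta_{i-1})+Cw^2Z^{r-2}(1+Z)^2+Cw^r(1+Z)^r,
\]
where the term containing $\dot\ell$ is read as zero if $Z=0$.
\end{lem}

\begin{proof}
Let $z=e^\ell-1$ and $F=z^r$. Then $F$ is continuously differentiable, with $\grad F=rz^{r-1}(1+z)\grad\ell$ on $\{\ell>0\}$ and $\grad F=0$ elsewhere. Since $1/\ell\le(1+z)/z$, the local Lipschitz constant of $\grad F$ is at most $Cz^{r-2}(1+z)^2$.

Write $\Lambda=\Lambda(Y_i)$. By \eqref{eq:logpr},
\[
\theta_i-\theta_{i-1}=w\{t(Y_i,f_{i-1})-\mathbf 1\}+O(w^2\Lambda^2),\qquad\|\theta_i-\theta_{i-1}\|\le C\log(1+w\Lambda).
\]
As $\ell$ is Lipschitz, on the segment from $\theta_{i-1}$ to $\theta_i$ we have $1+z\le(1+Z)(1+w\Lambda)^C$, and hence $z\le Z+Cw\Lambda^C(1+Z)$. Taylor's formula gives
\[
F(\theta_i)\le F(\theta_{i-1})+w\langle\grad F(\theta_{i-1}),t(Y_i,f_{i-1})-\mathbf 1\rangle+Cw^2\Lambda^C(1+Z)^2\{Z+w(1+Z)\}^{r-2}.
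\]
Take conditional expectations and use Assumption~\ref{as:moments}.
\end{proof}

\section{Proof of Theorem~\ref{thm:interior}}
\label{S:interior}

Here constants may depend on $m$, the kernel and $h$. Fix an integer $r\ge1$, and let
\[
\Psi(f)=\sum_uf^\star(u)\log\frac{f^\star(u)}{f(u)},\qquad F=(e^\Psi-1)^r .
\]
By Pinsker's inequality, $F\ge c\|\Delta\|^{2r}$. We show that, whenever $w_i$ is small enough,
\begin{equation}
\label{eq:interior}
\E\{F(f_i)\mid\A_{i-1}\}\le(1-cw_i)F(f_{i-1})+Cw_i^{r+1}.
\end{equation}

Near $f^\star$, the ratios $t(y,f)(u)\le1/f(u)$ are bounded, so \eqref{eq:expand} holds there, with $\psi(f^\star)=0$. The matrix $H$ is positive definite. Indeed, $a^\top Ha=0$ implies $\sum_ua(u)p_u(Y)=0$ almost surely, and so $\sum_ua(u)=\E\langle a,t(Y,f^\star)\rangle=0$; uniqueness of $f^\star$ then forces $a=0$. The derivative of $\Psi$ in the direction of the mean update is $-\langle f^\star,\psi(f)\rangle=\langle\Delta,\psi(f)\rangle\le-c\|\Delta\|^2$. Also $F\asymp\|\Delta\|^{2r}$ and $\|\grad^2F\|\le C\|\Delta\|^{2r-2}$ near $f^\star$, and $\|f_i-f_{i-1}\|\le2w_i$. So there is $\alpha>0$ such that, if $\Psi(f_{i-1})\le\alpha$, the left side of \eqref{eq:interior} is at most
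\[
(1-cw_i)F(f_{i-1})+Cw_i^2(\|f_{i-1}-f^\star\|+w_i)^{2r-2}.
\]
Young's inequality then gives \eqref{eq:interior}.

On the compact set $\{f\in\FF:\Psi(f)\ge\alpha\}$, define $t_N(y,f)(u)=\min\{N,\ p_u(y)/[m_f(y)+m_{f^\star}(y)/N]\}$. The function $f\mapsto\E\langle f^\star,t_N(Y,f)\rangle$ is continuous. As $N\to\infty$ it increases to
\[
\E\{m_{f^\star}(Y)/m_f(Y)\}\ge\exp\{K(m,m_f)-K^\star\}>1 .
\]
By compactness, there is an $N$ for which it is at least $1+c$ on the whole set. Since $t\ge t_N$,
\[
\Psi(f_i)\le\Psi(f_{i-1})-w_i\{\langle f^\star,t_N(Y_i,f_{i-1})\rangle-1\}+N^2w_i^2 .
\]
On $[\alpha/2,\infty)$, the function $x\mapsto r\log(e^x-1)$ has derivative at least one, and its first two derivatives are bounded. Expanding to first order in $w_i$ gives \eqref{eq:interior} when $\Psi(f_{i-1})\ge\alpha$.

For large $n$, all the block weights are small enough for \eqref{eq:interior}. They also satisfy $w_i\le C(1+T_i)^2/n$. For $i>n_1$ this is Lemma~\ref{lem:weights}(a) with $k=0$, and for $i\le n_1$ it holds because $T_i\ge c\sqrt n$. Lemma~\ref{lem:weights}(b), with $\eps=1$ and exponent $2r$, gives $\E F(f_n)\le F(f_0)e^{-c\sqrt n}+Cn^{-r}$. Hence $\E\|f_n-f^\star\|^{2r}=O(n^{-r})$ for every integer $r$, and the other moments follow from Jensen's inequality. \qed

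\end{document}
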